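# Linear State-Space Isomorphism Theorems for Analytic Nonlinear Fractional Order Models at Rest, with Applications in Battery Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when two analytic nonlinear fractional-order systems, started from rest and having one input and one output, have the same input-output behaviour. Suppose that both have at most $n$ states and a common order $\alpha$, and that none of $\alpha,2\alpha,\ldots,n\alpha$ is an integer. It is shown that their behaviours agree exactly when their minimal parts differ by a *linear* change of state. This conclusion holds in all dimensions if and only if $\alpha$ is irrational. For non-commensurate systems, a complete invariant is obtained when the orders of the two systems avoid a locally finite union of hyperplanes. For arbitrary orders in $(0,1)$, a generic rank condition is shown to determine the orders and the equations, up to a linear change of state, among all systems with no more states. In each case the exact response to one explicit input suffices. The results are applied to battery circuits with constant phase elements and nonlinear charge transfer.

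**Index Terms.** Structural identifiability, Nonlinear systems, Fractional order systems, Realisation theory, Batteries.

## I. Introduction

Structural identifiability asks whether exact input-output data determine the parameters of a model [1]. For integer-order models, two uniqueness theorems describe the possible ambiguities. Minimal linear realisations of the same behaviour differ by a linear change of state [2], and minimal analytic nonlinear realisations differ by a diffeomorphism [3]. These theorems underlie the similarity transformation method [4], [5].

Less is known for fractional-order (FO) models. Commensurate models were examined in the frequency domain in [6]. Alavi, Mahdi, Jacob, Payne and Howey [7] proposed a coefficient map test for discretised non-commensurate models, and applied it to battery circuits with one and two constant phase elements (CPEs). The case of two CPEs was revisited in [8]. These works treat linear models, whereas charge transfer in a battery is nonlinear, and the nonlinear response carries additional information about the parameters [9].

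A particular nonlinear FO epidemic model is analysed in [10] by series expansion. However, the general nonlinear methods [3], [5], [11] rely on the chain rule, which fails for fractional derivatives. No fractional counterpart of the uniqueness theorem in [3] appears to be available.

This paper provides such counterparts, in which the diffeomorphism is replaced by a constant matrix. Throughout, the systems are analytic, single-input single-output and initially at rest, and the data are exact and continuous in time.

1. For systems with at most $n$ states and a common order $\alpha$, the behaviour determines the minimal part up to a linear map, provided that $\alpha,\ldots,n\alpha$ are not integers (Theorem 1). At these orders, every identifiable integer-order model stays identifiable when $d/dt$ is replaced by $D^\alpha$ (Corollary 1). The bound on $n$ is sharp for $\alpha=1/q$, and the conclusion fails in some dimension at every rational order (Proposition 2).
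2. For two non-commensurate systems whose orders satisfy an explicit non-resonance condition, a complete invariant is given. For linear systems it is the transfer function (Theorem 2).
3. For all orders in $(0,1)$, a generic rank condition gives uniqueness up to a linear map among all systems with no more states, whatever their orders (Theorem 3).

One fixed input, observed for an arbitrarily short time, suffices for all three results (Proposition 1).

The closest earlier uniqueness result is that of Boyd and Chua [12], for linear systems connected to a single scalar memoryless nonlinearity. In a related spirit, it is argued in [13] that autonomous FO systems have no curved invariant manifolds. Several of the tools used here are classical: Volterra kernels [14], tree expansions [15], [16], and the Hankel argument of [2] in its form for tree series [17], [18]. Universal inputs for integer-order systems are studied in [19], [20]. The main new step is Lemma 1, which finds individual terms of the tree expansion that can be recovered from the data.

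## II. Model Structure

The systems under consideration are

$$
\Sigma:\qquad D^{\alpha_i}x_i=f_i(x,u)\quad(i=1,\ldots,n),\qquad y=h(x,u),\qquad x(0)=0. \tag{1}
$$

Here $u$ and $y$ are scalar, $\alpha_i\in(0,1]$, and $f,h$ are real analytic near the origin and vanish there. Any steady state under a constant input can be shifted to the origin. Identities between analytic maps are understood near the origin.

The derivative is that of Caputo, so (1) means $x_i=I^{\alpha_i}f_i(x,u)$, where

$$
I^\rho g(t)=\frac1{\Gamma(\rho)}\int_0^t(t-r)^{\rho-1}g(r)\,dr,\qquad
I^\rho t^\nu=\frac{\Gamma(1+\nu)}{\Gamma(1+\nu+\rho)}\,t^{\nu+\rho}. \tag{2}
$$

Let $\Lambda(s)=\mathrm{diag}\{s^{\alpha_1},\ldots,s^{\alpha_n}\}$. Objects belonging to a second system $\tilde\Sigma$ of the form (1) carry a tilde.

**Definition 1.** Two systems are *equivalent* if, for each continuous input with $u(0)=0$, their outputs agree on some interval $[0,\tau]$, $\tau>0$. They are *similar* if an invertible constant matrix $T$ satisfies

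$$
\tilde f(Tx,u)=Tf(x,u),\qquad \tilde h(Tx,u)=h(x,u),\qquad \tilde\Lambda(s)T=T\Lambda(s).
$$

A parametrised model is *globally identifiable* if equivalent members have equal parameters. It is *identifiable* if each equivalence class contains finitely many parameter values. □

Similar systems are equivalent. When the orders are pairwise distinct, $T$ can only rescale and renumber the states.

To separate the linear part of the dynamics, put

$$
A=f_x(0,0),\qquad B=f_u(0,0),\qquad M=h_x(0,0),\qquad \varphi(x,u)=f(x,u)-Ax .
$$

For large $s>0$,

$$
G(s)=(\Lambda(s)-A)^{-1}=\sum_{k\ge0}\big(\Lambda(s)^{-1}A\big)^k\Lambda(s)^{-1}=\sum_{\rho>0}G_\rho s^{-\rho}.
$$

The matrix $G_\rho$ vanishes unless $\rho$ is a sum of orders, with repetition allowed. Since $I^\rho I^{\rho'}=I^{\rho+\rho'}$, the state equation becomes

$$
x=\sum_{\rho>0}G_\rho I^\rho\varphi(x,u). \tag{3}
$$

The terms produced by iterating (3) are indexed as follows.

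**Definition 2.** The *leaf* $\bullet$ is a tree. A *forest* is a finite unordered list of trees. If $F$ is a non-empty forest and $\rho>0$, then the *bracket* $[F]_\rho$ is a tree, and $\rho$ is the *label* of this bracket. Each tree has a *value* in $\mathbb R^n\times\mathbb R$:

$$
v(\bullet)=(0,1),\qquad v([F]_\rho)=(G_\rho\,\varphi\langle F\rangle,\,0).
$$

Here, for an analytic map $g(x,u)$ and a forest $F=(b_1,\ldots,b_k)$,

$$
g\langle F\rangle=g^{(k)}\big(v(b_1),\ldots,v(b_k)\big),
$$

where $g^{(k)}$ is the $k$-th derivative at the origin, and $g\langle\emptyset\rangle=g(0,0)$. A forest is *proper* if none of its brackets, at any depth, has a single bracket as its whole content. □

Since $\varphi_x(0,0)=0$, an improper forest has $h\langle F\rangle=0$.

**Remark 1.** Suppose that the values of a family of trees span $V\times\mathbb R$. By Taylor's formula and multilinearity, the quantities $g\langle F\rangle$, for forests made of these trees, determine $g$ on $V\times\mathbb R$. They all lie in a subspace $E$ exactly when $g$ maps $V\times\mathbb R$ into $E$. The same holds for matrix-valued $g$. □

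## III. Structural Identifiability

### A. The coefficient map

The coefficient map of [7] is built from a transfer function. A substitute for nonlinear systems is constructed first.

Let $\mathcal F_d$ be the set of proper forests with leaves numbered $1,\ldots,d$. In such a forest, different brackets enclose different sets of leaves. For non-empty $S\subseteq\{1,\ldots,d\}$, let $\rho_S=\rho_S(F)$ be the label of the bracket enclosing exactly $S$, or $0$ if there is none. These numbers determine $F$. For $\mu\in(0,\infty)^d$, write

$$
|F|=\sum_S\rho_S,\qquad \mu_S=\sum_{k\in S}\mu_k,\qquad \kappa_S=\sum_{S'\subsetneq S}\rho_{S'} .
$$

**Definition 3.** The *coefficient map* assigns to $\Sigma$ the functions

$$
c_{d,w}(\mu)=\sum_{F\in\mathcal F_d,\ |F|=w}h\langle F\rangle\prod_S\frac{\Gamma(1+\mu_S+\kappa_S)}{\Gamma(1+\mu_S+\kappa_S+\rho_S)},\qquad d\ge1,\ w\ge0. \tag{4}
$$

Each sum has finitely many non-zero terms. □

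**Proposition 1.** *For two systems of the form (1), with any dimensions and orders, the following statements are equivalent.*

(i) *The systems are equivalent.*

(ii) *Their outputs agree on some interval $[0,\tau]$ for the input*

$$
u^*(t)=\sum_{k\ge1}2^{-k}t^{\nu_k},\qquad \nu_k=1+e^{-k}. \tag{5}
$$

(iii) *$c_{d,w}=\tilde c_{d,w}$ for all $d$ and $w$.*

The proof has three steps.

*Step 1: Expansion of the output.* Let $\mathcal U_\tau$ be the space of complex continuous functions on $[0,\tau]$ that vanish at $0$, with the supremum norm. Let $\mathcal B_\tau\subset\mathcal U_\tau$ consist of the series $\sum a_\nu t^\nu$, over countably many real $\nu>0$, with finite norm $\sum|a_\nu|\tau^\nu$. The sum of such a series determines its coefficients, by uniqueness of the Laplace transform after the substitution $t=\tau e^{-r}$.

Both spaces are Banach algebras on which $I^\rho$ has norm at most $\tau^\rho/\Gamma(1+\rho)$. Hence there is $\delta>0$ such that, for all small $\tau$, the Picard iteration for (1) converges uniformly on the ball $\|u\|<\delta$ of either space. The map $u\mapsto y$ is therefore holomorphic on these balls.

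Take $u=\sum_{k=1}^d\epsilon_kt^{\mu_k}$. Let $\zeta_S=(x_S,u_S)$ be the derivative of $(x,u)$ at $\epsilon=0$, taken once in each $\epsilon_k$ with $k\in S$. Then $u_{\{k\}}=t^{\mu_k}$, and $u_S=0$ for larger sets. By (3),

$$
x_S=\sum_\rho G_\rho I^\rho\sum_{\{S_1,\ldots,S_k\}}\varphi^{(k)}(\zeta_{S_1},\ldots,\zeta_{S_k}),
$$

where the inner sum runs over the partitions of $S$. The partition with one block contributes $Bu_S$, so this is a recursion on $S$. Expanding it, treating $h$ in the same way and using (2) gives

$$
\frac{\partial^d y}{\partial\epsilon_1\cdots\partial\epsilon_d}\bigg|_{\epsilon=0}=\sum_wc_{d,w}(\mu)\,t^{\mu_1+\cdots+\mu_d+w}. \tag{6}
$$

*Step 2: (iii) implies (i) and (ii).* Let $\Delta(u)=y-\tilde y$. The powers $t^\mu$ span a dense subspace of $\mathcal U_\tau$. By (6), statement (iii) holds exactly when all derivatives of $\Delta$ at $0$ vanish, that is, when $\Delta$ vanishes on the ball. Any continuous input with $u(0)=0$ lies in the ball once $\tau$ is small. This gives (i), and (ii) is a special case.

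*Step 3: (ii) implies (iii).* Decrease $\tau$ until $\|u^*\|<\delta$ in $\mathcal B_\tau$. The $\nu_k$ are linearly independent over $\mathbb Q$, because $e$ is transcendental. The rational span of the orders of the two systems has finite dimension, so its intersection with the span of all $\nu_k$ lies in the span of some $\nu_1,\ldots,\nu_m$. Let $\Omega$ be the rational span of the orders and of $\nu_1,\ldots,\nu_m$. The $\nu_k$ with $k>m$ are then independent modulo $\Omega$.

Let $u_0$ be the sum of the first $m$ terms of (5). Taylor expansion about $u_0$ expresses $0=\Delta(u^*)$ as a series of non-zero multiples of

$$
\Delta^{(d)}(u_0)\big(t^{\nu_{k_1}},\ldots,t^{\nu_{k_d}}\big),\qquad d\ge0,\quad m<k_1\le\cdots\le k_d. \tag{7}
$$

The Picard iteration shows that the exponents of (7) lie in $\nu_{k_1}+\cdots+\nu_{k_d}+\Omega$. These cosets are disjoint, so every term (7) vanishes.

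The map $\mu\mapsto t^\mu\in\mathcal U_\tau$ is holomorphic for $\operatorname{Re}\mu>0$, and $\nu_k\to1$. By the identity theorem, applied to one exponent at a time, (7) vanishes for arbitrary positive exponents. By density, all derivatives of $\Delta$ at $u_0$ vanish. Hence $\Delta=0$ on the ball, and (iii) follows. □

### B. Recovery of individual terms

The sums (4) do not always determine their terms. For instance, integration by parts gives $(I^1u)^2=2I^1(u\,I^1u)$. The next lemma finds terms that cannot take part in any such cancellation.

**Definition 4.** For a pair $\Sigma,\tilde\Sigma$, let $\mathcal E$ consist of $0$, all sums of orders of $\Sigma$, and all sums of orders of $\tilde\Sigma$, with repetition allowed. A number $\rho>0$ is *short* if $\rho-j\notin\mathcal E$ for $j=1,2,\ldots$. A tree or forest is short if all its labels are short. □

Every $\rho\in(0,1)$ is short, whatever the two systems are. No integer is short.

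**Lemma 1.** *Let $\Sigma$ and $\tilde\Sigma$ be equivalent. If at most one bracket of a forest $F$ has a label that is not short, then $h\langle F\rangle=\tilde h\langle F\rangle$.*

*Proof:* It may be assumed that $F$ is non-empty and proper. Number its leaves, so that $F\in\mathcal F_d$, and put $w=|F|$. For $F'\in\mathcal F_d$ and $s\in(0,\infty)^d$, define

$$
a(F')=h\langle F'\rangle-\tilde h\langle F'\rangle,\qquad m_{F'}(s)=\prod_Ss_S^{-\rho_S(F')},\qquad s_S=\sum_{k\in S}s_k .
$$

By Proposition 1, $c_{d,w}(rs)=\tilde c_{d,w}(rs)$ for all $r>0$. Multiply by $r^w$ and let $r\to\infty$. Since $\Gamma(z)/\Gamma(z+\rho)\sim z^{-\rho}$,

$$
\sum_{|F'|=w}a(F')\,m_{F'}(s)=0. \tag{8}
$$

This finite identity continues analytically along paths in $\mathbb C^d$ that avoid the hyperplanes $s_S=0$. These hyperplanes are distinct. Along a small circle about a general point of one of them, the corresponding $s_S$ winds once around zero and the others do not wind. Hence there are loops with any prescribed winding numbers $(k_S)$. Such a loop multiplies $m_{F'}$ by

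$$
\exp\Big(-2\pi i\sum_Sk_S\,\rho_S(F')\Big).
$$

Distinct characters of a group are linearly independent. Therefore (8) remains true when restricted to those $F'$ for which every difference $j_S=\rho_S(F')-\rho_S(F)$ is an integer.

Choose $S_*$ so that $\rho_S(F)$ is zero or short for every $S\ne S_*$. Consider a term of the restricted sum with $F'\ne F$ and $a(F')\neq0$. All $\rho_S(F')$ belong to $\mathcal E$, so $j_S\ge0$ for $S\ne S_*$. The $j_S$ add up to zero and are not all zero, so $j_{S_*}<0$.

Thus $m_{F'}/m_F=\prod_Ss_S^{-j_S}$ is a rational function that vanishes at a general point of the hyperplane $s_{S_*}=0$. Dividing the restricted identity by $m_F$ and evaluating at such a point leaves $a(F)=0$. □

The lemma will be used in matrix form. A *context* is a sequence $(F_0,\rho_1,F_1,\ldots,\rho_m,F_m)$ of possibly empty forests and positive labels, with $m\ge0$. Its *row* is

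$$
\lambda=h_x\langle F_0\rangle\;G_{\rho_1}\varphi_x\langle F_1\rangle\cdots G_{\rho_m}\varphi_x\langle F_m\rangle. \tag{9}
$$

The row is called short if all labels in its context are short. For a non-empty forest $F$,

$$
\lambda\, G_\rho\,\varphi\langle F\rangle=h\big\langle F_0,[F_1,\ldots[F_m,[F]_\rho]_{\rho_m}\ldots]_{\rho_1}\big\rangle .
$$

Let $\lambda,\tilde\lambda$ be the rows of the same short context in two equivalent systems, and let $F$ be short. Lemma 1 then gives

$$
\lambda\, G_\rho\,\varphi\langle F\rangle=\tilde\lambda\,\tilde G_\rho\,\tilde\varphi\langle F\rangle\qquad\text{for every }\rho>0. \tag{10}
$$

The following standard fact turns (10) into a change of state.

**Lemma 2.** *Let vectors $z_a$ span a finite-dimensional space $Z$, and let linear forms $\ell_b$ span its dual. Let $\tilde z_a,\tilde\ell_b$ do the same for $\tilde Z$. If $\ell_bz_a=\tilde\ell_b\tilde z_a$ for all $a,b$, then there is an isomorphism $T:Z\to\tilde Z$ with $Tz_a=\tilde z_a$.*

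*Proof:* A linear combination of the $z_a$ vanishes exactly when all $\ell_b$ annihilate it. Hence the $z_a$ and the $\tilde z_a$ satisfy the same linear relations. □

### C. Systems with a common order

In this subsection $\alpha_1=\cdots=\alpha_n=\alpha$, so that $G_{k\alpha}=A^{k-1}$.

**Definition 5.** Let $V$ be the smallest linear subspace such that $f$ maps $V\times\mathbb R$ into $V$. Let $N$ be the largest subspace of $V$ such that

$$
h_x(x,u)N=0,\qquad f_x(x,u)N\subseteq N\qquad\text{on }V\times\mathbb R .
$$

The system induced by $f$ and $h$ on $V/N$ is the *minimal part* of $\Sigma$. The system is *minimal* if $V=\mathbb R^n$ and $N=0$. □

The minimal part is itself minimal, and its construction does not involve $\alpha$. It is equivalent to $\Sigma$ at every order, because the Picard iterates stay in $V$ and $I^\alpha$ commutes with the quotient map.

**Theorem 1.** *Let $\Sigma$ and $\tilde\Sigma$ have the same common order $\alpha$ and at most $n$ states each. Suppose that*

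$$
k\alpha\notin\mathbb Z\qquad\text{for }k=1,\ldots,n. \tag{11}
$$

*Then they are equivalent if and only if their minimal parts are similar.*

Sufficiency is clear. For necessity, both systems may be assumed minimal. The labels $\alpha,\ldots,n\alpha$ are short, because $k\alpha-j=k'\alpha$ with $0\le k'<k\le n$ would contradict (11).

*Step 1: Spanning vectors.* Let $W$ be the span of the vectors $A^k\varphi\langle F\rangle$ with $k\ge0$ and $F$ short. By the Cayley–Hamilton theorem, $k<n$ suffices. So the values of the short trees span $W\times\mathbb R$. The space $W$ is invariant under $A$, and Remark 1 shows that $\varphi$ maps $W\times\mathbb R$ into $W$. By minimality, $W$ is the whole state space.

*Step 2: Spanning forms.* Let $N'$ be the common kernel of the forms $\lambda A^j$ with $j\ge0$ and $\lambda$ a short row. It is invariant under $A$. The rows with $m=0$, together with Step 1 and Remark 1, give $h_xN'=0$.

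For $j<n$ and $F$ short, $\lambda A^j\varphi_x\langle F\rangle$ is again a short row, so it annihilates $N'$. By the Cayley–Hamilton theorem, it annihilates $N'$ for every $j$. Hence $\varphi_xN'\subseteq N'$, and minimality gives $N'=0$.

*Step 3: The change of state.* Steps 1 and 2 also apply to $\tilde\Sigma$. By (10) with $\rho=(j+k+1)\alpha$, the pairing of $\lambda A^j$ with $A^k\varphi\langle F\rangle$ is the same in both systems. Lemma 2 gives an invertible $T$ with

$$
TA^k\varphi\langle F\rangle=\tilde A^k\tilde\varphi\langle F\rangle\qquad(k\ge0,\ F\text{ short}).
$$

Thus $TA=\tilde AT$, and $(x,u)\mapsto(Tx,u)$ carries the value of each short tree in $\Sigma$ to its value in $\tilde\Sigma$. The case $k=0$ and Remark 1 give $\tilde\varphi(Tx,u)=T\varphi(x,u)$. Lemma 1 and Remark 1 give $\tilde h(Tx,u)=h(x,u)$. □

Condition (11) excludes only the finitely many fractions with denominator at most $n$. The next consequence needs no minimality assumption.

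**Corollary 1.** *Consider a model $(f_\theta,h_\theta)$ of the form (1) with $n$ states and a given common order $\alpha$ satisfying (11). If two parameter values are equivalent at order $\alpha$, they are equivalent at every common order in $(0,1]$. In particular, if the model is identifiable, or globally identifiable, at order $1$, then it has the same property at order $\alpha$.*

*Proof:* Similarity of the minimal parts does not depend on the order. □

If $MB\ne0$ for all $\theta$, the order need not be given, since it is the least $w>0$ with $c_{1,w}\neq0$.

**Proposition 2.** *For $\alpha=1/q$, the conclusion of Theorem 1 fails with $n=q$. For every rational $\alpha\in(0,1]$, it fails for some $n$. Hence it holds for all $n$ exactly when $\alpha$ is irrational.*

*Step 1: The order $1/q$.* Consider

$$
D^\alpha x_i=x_{i+1}\ \ (i<q),\qquad D^\alpha x_q=(1+\kappa x_1)u,\qquad y=\kappa^{-1}\log(1+\kappa x_1),
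$$

with $y=x_1$ when $\kappa=0$. Then $\dot x_1=(1+\kappa x_1)u$, so $y=I^1u$ for every $\kappa$. These systems are minimal, since their linearisations are controllable and observable. The one with $\kappa=0$ is linear, so it is not similar to the others.

*Step 2: The order $p/q$.* The product $\prod_{\omega^p=1}\big(c-(s_1+\omega s_2)^p\big)$ has real coefficients. It is unchanged when $s_1$ or $s_2$ is multiplied by a $p$-th root of unity, and it vanishes at $c=(s_1+s_2)^p$. Hence there are real numbers $Q_{k,i}$ with

$$
(s_1+s_2)^{p^2}=\sum_{k=1}^p(s_1+s_2)^{p(p-k)}\sum_{i=0}^kQ_{k,i}\,s_1^{pi}s_2^{p(k-i)} .
$$

Put $z_i=I^{p(p-i)}u$ for $0\le i\le p$, so that $z_i$ is the $pi$-th derivative of $z_0$. For smooth $u$ vanishing near $0$, the Leibniz rule followed by $p^2$ integrations gives

$$
z_0^2=\sum_{k=1}^pI^{pk}\Big(\sum_{i=0}^kQ_{k,i}\,z_iz_{k-i}\Big). \tag{12}
$$

By density, (12) holds on $\mathcal U_\tau$.

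Since $I^p=(I^\alpha)^q$, both sides of (12) are realised by chains of states of order $\alpha$. The left side has a realisation with linear $f$, and the right side has one with linear $h$. Both properties pass to minimal parts and are preserved by similarity. If the minimal parts were similar, the map $u\mapsto z_0^2$ would be linear, which it is not. □

### D. Non-commensurate systems

With several orders, even linear systems can be equivalent without being similar. For example, integrators of two different orders can be cascaded in either sequence. The next definition removes this freedom by retaining only transfer functions of the linear part.

**Definition 6.** Put $\Phi_\rho=G_\rho\varphi$ and $\Psi_\rho=MG_\rho\varphi$ for $\rho>0$, and put $\Psi_0=h-Mx$. Let $W$ be the smallest subspace such that every $\Phi_\rho$ maps $W\times\mathbb R$ into $W$. Let $K$ be the largest subspace of $W$ such that, for all $\rho$,

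$$
(\Psi_\rho)_xK=0,\qquad(\Phi_\rho)_xK\subseteq K\qquad\text{on }W\times\mathbb R .
$$

The *nonlinear core* of $\Sigma$ is the space $W/K$ with the induced maps $\Phi_\rho,\Psi_\rho$. Two cores are *similar* if a linear isomorphism $T$ satisfies $\tilde\Phi_\rho(Tz,u)=T\Phi_\rho(z,u)$ and $\tilde\Psi_\rho(Tz,u)=\Psi_\rho(z,u)$ for all $\rho$. □

For a linear system $K=W$, and $\sum_\rho\Psi_\rho s^{-\rho}$ is the transfer function multiplied by $u$.

**Theorem 2.** *Suppose that, for each of $\Sigma$ and $\tilde\Sigma$, the sum of the orders over every non-empty set of states is short. Then the systems are equivalent if and only if their nonlinear cores are similar.*

The hypothesis holds, in particular, when $1$ is not a rational combination of the orders of the two systems. It fails only on a locally finite union of hyperplanes in $(0,1]^{n+\tilde n}$.

*Step 1: Short labels suffice.* The entries of the adjugate of $\Lambda(s)-A$ are linear combinations of the powers $s^{\sum_{i\in J}\alpha_i}$ with $J\subsetneq\{1,\ldots,n\}$. The determinant is asymptotic to $s^{\alpha_1+\cdots+\alpha_n}$. So any linear combination of the entries of $G(s)$ that is not identically zero has leading power $s^{-\rho}$, where $\rho$ is the sum of the orders over a non-empty set of states.

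A linear functional that annihilates all $G_\rho$ with short $\rho$ therefore annihilates every $G_\rho$. Hence the former matrices span the latter.

By Remark 1, the values of all trees span $W\times\mathbb R$. Exclude the trivial context, which has $m=0$ and $F_0=\emptyset$. Apart from zero rows, the remaining rows (9) are exactly the products of one factor $(\Psi_\rho)_x\langle\cdot\rangle$ with any number of factors $(\Phi_\rho)_x\langle\cdot\rangle$. Their common kernel in $W$ is therefore $K$. By multilinearity, both statements remain true when only short labels are used.

*Step 2: Necessity.* Apply Lemma 2 on $W/K$ and $\tilde W/\tilde K$. As vectors, take the classes of $G_\rho\varphi\langle F\rangle$ with $F$ short and $\rho$ arbitrary. As forms, take the short rows of non-trivial contexts. The pairings agree by (10).

The resulting isomorphism $T$ matches the classes of the values of short trees, and also the classes of $\Phi_\rho\langle F\rangle$ and $\tilde\Phi_\rho\langle F\rangle$. By Remark 1, it intertwines the maps $\Phi_\rho$.

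For $\rho>0$, equation (10) with the trivial context gives $\Psi_\rho\langle F\rangle=\tilde\Psi_\rho\langle F\rangle$. Moreover, $\Psi_0\langle F\rangle$ is zero when $F$ is a single bracket, and equals $h\langle F\rangle$ otherwise. So Lemma 1 gives the same equality for $\rho=0$. By Remark 1, the cores are similar.

*Step 3: Sufficiency.* The core determines the values of all trees modulo $K$. The number $h\langle F\rangle$ equals $\Psi_\rho\langle F'\rangle$ if $F$ is the single bracket $[F']_\rho$, and equals $\Psi_0\langle F\rangle$ otherwise. Thus similar cores give the same coefficients (4), and Proposition 1 applies. □

### E. Arbitrary fractional orders

The arithmetic conditions can be dropped when the nonlinear terms reach and reveal all the states.

**Definition 7.** A system with all orders in $(0,1)$ is *strongly minimal* if the following conditions hold.

(a) The only subspace $E$ such that $\varphi$ maps $\big(\sum_{\rho<1}G_\rho E\big)\times\mathbb R$ into $E$ is $\mathbb R^n$.

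(b) The only subspace $N$ such that $h_xN=0$ and $G_\rho\varphi_xN\subseteq N$, for all $(x,u)$ and all $\rho<1$, is $0$. □

**Theorem 3.** *Let $\Sigma$ be strongly minimal, with $n$ states and any orders in $(0,1)$. Let $\tilde\Sigma$ be an equivalent system with any orders in $(0,1]$. Then $\tilde n\ge n$. If $\tilde n=n$, the systems are similar, and in particular their orders agree up to a permutation.*

In the proof, all trees, forests and contexts have labels below $1$. They are short for every $\tilde\Sigma$.

*Step 1: Spanning.* Let $E$ be the span of the vectors $\varphi\langle F\rangle$. The values of the trees span $\big(\sum_{\rho<1}G_\rho E\big)\times\mathbb R$. By Remark 1 and (a), $E=\mathbb R^n$. Put

$$
P(s)=\sum_{\rho<1}G_\rho s^{-\rho}. \tag{13}
$$

Since every $\alpha_i<1$, the matrix $\Lambda(s)P(s)$ tends to the identity as $s\to\infty$. So $P(s)$ is invertible for large $s$, and the values of the trees span $\mathbb R^{n+1}$. By Remark 1, the common kernel of the rows (9) has the properties in (b), so it is zero.

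*Step 2: The dimension.* Summing (10) over $\rho$ gives, for large $s$,

$$
\lambda\,G(s)\,\varphi\langle F\rangle=\tilde\lambda\,\tilde G(s)\,\tilde\varphi\langle F\rangle. \tag{14}
$$

For fixed $s$, the array on the left, indexed by contexts and forests, has rank $n$. Hence $\tilde n\ge n$. If $\tilde n=n$, the rows $\tilde\lambda$ and the vectors $\tilde\varphi\langle F\rangle$ must also span. Lemma 2, at one fixed $s$, gives an invertible $T$ with $\tilde\varphi\langle F\rangle=T\varphi\langle F\rangle$.

*Step 3: Similarity.* Equation (14) now gives $\lambda=\tilde\lambda L(s)$ with $L(s)=\tilde G(s)TG(s)^{-1}$. The rows $\tilde\lambda$ span, so $L$ is constant, and

$$
(\tilde\Lambda(s)-\tilde A)L=T(\Lambda(s)-A).
$$

Distinct powers of $s$ are linearly independent. Hence $\tilde AL=TA$ and $s^{\tilde\alpha_i}L_{ij}=T_{ij}s^{\alpha_j}$. It follows that $L=T$, $\tilde\Lambda T=T\Lambda$ and $\tilde G_\rho T=TG_\rho$.

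Thus $(x,u)\mapsto(Tx,u)$ matches the values of the trees. By Remark 1 and Lemma 1, $\tilde\varphi(Tx,u)=T\varphi(x,u)$ and $\tilde h(Tx,u)=h(x,u)$. □

Strong minimality is generic, and a single determinant can certify it.

**Proposition 3.** *Fix orders in $(0,1)$. Let $P=P(1)$, and define $J$ by $Jx=\varphi^{(2)}\big((PB,0),(x,0)\big)$. The system is strongly minimal if*

$$
\det\big[\,MP(JP)^{i+j}B\,\big]_{i,j=0}^{n-1}\ne0 .
$$

*This determinant is a non-zero polynomial in the first and second derivatives of $f$ and $h$ at the origin.*

*Proof:* The entries equal $M(PJ)^i\,P\,(JP)^jB$. If the determinant is non-zero, the rows $M(PJ)^i$ span, and so do the vectors $(JP)^jB$. A subspace $E$ as in (a) contains $B$ and is invariant under $JP$, so $E=\mathbb R^n$. A subspace $N$ as in (b) lies in $\ker M$ and is invariant under $PJ$, so $N=0$.

For $f_i=u+i\,x_i^2$ $(i=1,\ldots,n)$ and $h=\sum_ix_i$, the matrix $P$ is the identity and $J=\mathrm{diag}\{2,4,\ldots,2n\}$. The determinant is then the square of a non-zero Vandermonde determinant. □

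## IV. Structural Identifiability in Battery Systems

In this section $u$ is the cell current, and $y$ is the terminal voltage with the open-circuit voltage subtracted.

### A. Integer-order models

The following variant of the Randles circuit shows the difference between integer and fractional orders:

$$
D^\alpha x=(1+\kappa x)\Big(u-\frac{v}{R_1}\Big),\qquad v=\frac{\log(1+\kappa x)}{\kappa C_1},\qquad y=R_\infty u+v,
$$

with positive parameters. For $\alpha=1$, the chain rule gives $C_1\dot v=u-v/R_1$. The behaviour is that of the linear Randles circuit, so $\kappa$ is unidentifiable.

For every $\alpha\in(0,1)$ the model is strongly minimal, because $n=1$, $B=1$ and $M=1/C_1$. By Theorem 3, two equivalent members have the same order and are similar, and $B=1$ forces $T=1$. Then $f_u$ gives $\kappa$, the function $h$ gives $R_\infty$ and $C_1$, and $f$ gives $R_1$. All five parameters are therefore globally identifiable.

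### B. Fractional-order models

Consider the general circuit of [7], an ohmic resistor in series with $n$ parallel resistor–CPE pairs. Let each parallel resistor be replaced by an analytic current law $j_i$ with $j_i(0)=0$:

$$
C_iD^{\alpha_i}v_i=u-j_i(v_i),\qquad y=R_\infty u+\sum_{i=1}^nv_i,\qquad C_i>0. \tag{15}
$$

The usual example is the Butler–Volmer law $j(v)=j_0(e^{av}-e^{-bv})$, but no functional form is assumed. Write

$$
j_i(x/C_i)=a_ix+p_i(x),\qquad p_i(x)=O(x^2).
$$

**Proposition 4.** *Suppose that all $\alpha_i\in(0,1)$, that no $p_i$ is identically zero, and that the pairs $(\alpha_i,p_i)$ are distinct. Let $\tilde\Sigma$ be any system (1) with at most $n$ states and the same response from rest to the current (5). Then $\tilde\Sigma$ is similar to (15). If $\tilde\Sigma$ is also of the form (15), it has the same $n$ and $R_\infty$ and, up to a permutation, the same triples $(\alpha_i,C_i,j_i)$.*

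*Step 1: Separation of the branches.* Use the states $x_i=C_iv_i$. Then $\varphi_i=u-p_i(x_i)$, $B=(1,\ldots,1)^\top$ and $M=(1/C_1,\ldots,1/C_n)$. The matrix (13) is diagonal, with entries $d_i\sim s^{-\alpha_i}$.

For large $s$, the functions $\chi_i(z)=p_i(d_iz)$ are pairwise distinct. Otherwise some $i\ne l$ with $\alpha_i\ge\alpha_l$ would satisfy $p_l(z)=p_i(d_iz/d_l)$ along a sequence $s\to\infty$. The ratio $d_i/d_l$ tends to $0$ or $1$. In the limit, either $p_l=0$ or $(\alpha_i,p_i)=(\alpha_l,p_l)$, and both are excluded.

Fix such an $s$, write $P=P(s)$, and put

$$
J_k=\mathrm{diag}\{\chi_1^{(k)}(0),\ldots,\chi_n^{(k)}(0)\},\qquad k\ge2.
$$

Any two indices are separated by some $J_k$. So these matrices and the identity generate the algebra of all diagonal matrices.

*Step 2: Strong minimality.* A subspace $E$ as in Definition 7(a) contains $B$. For each $z\in E$ it also contains

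$$
\varphi^{(k)}\big((PB,0),\ldots,(PB,0),(Pz,0)\big)=-J_kz .
$$

Hence $E=\mathbb R^n$.

A subspace $N$ as in (b) is invariant under $P\varphi_x$. Differentiating $k-1$ times in the direction $PB$ shows that it is invariant under $J_k$. It is therefore a sum of coordinate axes, and $MN=0$ forces $N=0$. Proposition 1 and Theorem 3 now give a similarity $T$.

*Step 3: Recovery of the elements.* Let $\tilde\Sigma$ have the form (15), with states $\tilde C_i\tilde v_i$. Similarity gives $TB=B$ and $\tilde PT=TP$, and hence $\tilde J_kT=TJ_k$.

The $\tilde J_k$ are diagonal, so each column of $T^{-1}$ is a common eigenvector of the $J_k$ and lies on a coordinate axis. Together with $TB=B$, this makes $T$ a permutation matrix. The output map then gives $R_\infty$ and the $C_i$, and the state equations give the $\alpha_i$ and the $j_i$. □

Equal exponents and the Warburg exponent $1/2$ are allowed in Proposition 4. Butler–Volmer laws with positive $j_0,a,b$ always have $p_i\ne0$. Their three constants are recovered whenever the pairs $(\alpha_i,p_i)$ are distinct.

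## V. Conclusions

State-space isomorphism theorems were proved for analytic nonlinear FO systems with one input and one output, started from rest. For a common order satisfying (11), the minimal part is unique up to a linear change of state, and integer-order identifiability carries over to the fractional model. Non-commensurate systems satisfying the hypothesis of Theorem 2 are classified by their nonlinear cores. Strongly minimal systems with any orders in $(0,1)$ are unique up to similarity among systems with no more states.

The results concern exact continuous-time data and give no bounds on the effect of noise or sampling. Initial states away from equilibrium and the classification of models containing integer-order states are not covered. For $\alpha=p/q$ in lowest terms with $p>1$, the least dimension at which the conclusion of Theorem 1 fails is at least $q$, but its exact value is not determined here.
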